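\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Large-Stepsize SGD for the Cross-entropy Loss\\ under Random Reshuffling via Multiscale Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers are commonly trained with large stepsizes on data that are reshuffled before every pass. Existing theory treats these two features separately. For the $K$-class cross-entropy loss on data with margin $\gamma$, Emmanouilidis, MacDonald, Tarmoun and Vidal proved that SGD with independent batches and any stepsize $\eta$ has best-iterate loss $\mathcal O((K+\ln^2\tau+\eta^2)/\tau)$ after $t$ steps, where $\tau=\gamma^2\eta t$. We strengthen this theorem in two ways. First, we replace $K$ by $\ln^2K$, and show that the resulting dependence on $K$, $\eta$ and $t$ is optimal. Second, we remove the independence assumption. Random reshuffling attains the improved rate up to logarithmic factors, for every stepsize, batch size and number of passes, with no dependence on the number of examples. No logarithmic factor is lost if the batch size exceeds either the stepsize or a polylogarithmic threshold. The proof replaces algorithmic stability, which is unavailable at large stepsizes, by a multiscale PAC-Bayes inequality. Fresh permutations are needed: reusing a single one can cost a factor $\tilde\Omega(1/\gamma^2)$.
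\end{abstract}

\section{Introduction}

Gradient methods are often run with stepsizes for which the training loss oscillates, a regime known as the Edge of Stability (EoS) \citep{cohen}. Separable classification is one of the few settings in which this regime can be analyzed in full. Wu et al.\ \citep{wu} showed that gradient descent and online stochastic gradient descent (SGD) minimize the logistic loss with any constant stepsize. Emmanouilidis et al.\ \citep{emtv} treated mini-batch SGD on the $K$-class cross-entropy loss $L$. Their main theorem states that, for margin $\gamma$, batch size $b$ and any stepsize $\eta>0$,
\begin{equation}\label{eq:source}
\min_{0\le k<t}\E[L(W_k)]\le\frac{K-1+\ln^2(\gamma^2\eta t)+\eta^2(1+1/b)^2}{\gamma^2\eta t}.
\end{equation}
The number $n$ of examples does not appear in \eqref{eq:source}, so the bound is informative from the first pass over the data. A sequel \citep{sequel} gives faster last-iterate rates after a burn-in that grows with $n$.

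Both papers draw each batch independently of the past. Implementations usually permute the data and sweep through it. The extension to this scheme, called random reshuffling, is posed as a question in \citep[Appendix B]{emtv}.

The obstacle is that the next batch only estimates the loss on the examples not yet used in the current pass. Meanwhile, large steps may undo the progress made on the other examples. The usual remedy is to couple two runs and use that gradient steps are nonexpansive \citep{nagaraj,evron}, which requires $\eta\le2/\beta$ for $\beta$-smooth losses. The recent guarantees for reshuffling on smooth convex losses \citep{liu,chen} also take $\eta=\mathcal O(1/\beta)$. In our setting $\beta$ is a constant, and one step can magnify a perturbation by a factor of order $\eta$. We therefore ask:

\begin{center}
\textit{Does SGD with arbitrarily large stepsizes keep its rate under random reshuffling,}\\
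\textit{and what is the right form of that rate?}
\end{center}

Write $\tau=\gamma^2\eta t$ and $\Lambda=\ln(e+K\tau)$. We prove the following.
\begin{enumerate}[leftmargin=*,label=$\star$]
\item For independent batches, the rate \eqref{eq:source} improves to $\mathcal O((\Lambda^2+\eta^2)/\tau)$. This needs only a new choice of comparator in the argument of \citep{wu,emtv}.
\item Our main result is that random reshuffling attains the same rate whenever $b\ge\min\{\eta,\Lambda\ln(2+\eta)\}$. In all other cases it loses at most a factor $\mathcal O(\Lambda\ln(2+\eta))$. To our knowledge, this is the first guarantee for reshuffling on this loss that allows every stepsize and is free of $n$.
\item The proof rests on a decoupling inequality, which bounds the full loss by the loss on the unused examples. It holds however the iterate depends on the permutation.
\item We give a lower bound that matches $(\Lambda^2+\eta^2)/\tau$ in $K$, $\eta$ and $t$ for every batch size. It matches in $\gamma$ too if $b=\mathcal O(1)$ or $\eta=\mathcal O(\Lambda)$.
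\item We show that \eqref{eq:source} fails by a factor $\tilde\Omega(1/\gamma^2)$ if one random permutation is reused in all passes.
\end{enumerate}

\section{Reshuffled SGD for Cross-entropy Loss}

The data are $(x_i,y_i)\in\R^d\times[K]$ for $i\in[n]$, where $K\ge2$. Matrices carry the Frobenius norm and inner product. For $j\ne y_i$ put $v_{ij}=x_i(e_{y_i}-e_j)^\top\in\R^{d\times K}$. The cross-entropy loss of the linear classifier $W$ is
\[
L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad
\ell_i(W)=\ln\Big(1+\sum_{j\ne y_i}e^{-\ip{v_{ij}}{W}}\Big).
\]
For a set or list $I$ of indices, $L_I$ is the average of $\ell_i$ over $I$. Given batches $\B_0,\B_1,\dots$ of size $b$, we study
\begin{equation}\tag{SGD}\label{SGD}
W_0=0,\qquad W_{k+1}=W_k-\eta g_k,\qquad g_k=\nabla L_{\B_k}(W_k).
\end{equation}

\subsection{Blanket Assumptions}

Our assumption on the data is that of \citep{emtv}.

\begin{assumption}[Separable data]\label{as}
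All inputs satisfy $\|x_i\|\le1$. Some $W_*$ with $\|W_*\|=1$ satisfies $\ip{v_{ij}}{W_*}\ge\gamma>0$ for all $i$ and all $j\ne y_i$.
\end{assumption}

We consider three sampling schemes.
\begin{itemize}[leftmargin=*]
\item \textbf{Independent batches.} Each batch is independent of the earlier ones, and each of its entries is uniform on $[n]$.
\item \textbf{Reshuffling with period $N$}, for an integer $1\le N\le n/b$. At times $0,N,2N,\dots$ a fresh uniform permutation of $[n]$ is drawn. Its first $N$ blocks of length $b$ are the next $N$ batches. The case $N=1$ gives independent batches, and $N=\lfloor n/b\rfloor$ is \emph{random reshuffling}.
\item \textbf{Single shuffle.} One uniform permutation is drawn and used in every pass.
\end{itemize}
For a horizon $t\ge1$ we write
\[
\tau=\gamma^2\eta t,\qquad \Lambda=\ln(e+K\tau),\qquad M=\Lambda+\eta .
\]
The letters $c,C$ denote positive universal constants.

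\subsection{Convergence Guarantees}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. For any $\eta>0$, $b\ge1$ and $t\ge1$, the iterates of \eqref{SGD} obey the following bounds.
\begin{enumerate}[leftmargin=*]
\item \textbf{Independent batches.}
\[
\frac1t\sum_{k=0}^{t-1}\E[L(W_k)]\le\frac{1+M^2/2}{\gamma^2\eta t}.
\]
\item \textbf{Reshuffling with any period $N$.} With $\omega=\eta N/n\le\eta/b$,
\begin{equation}\label{eq:main}
\min_{0\le k<t}\E[L(W_k)]\le C\,\frac{M^2+\omega\Lambda M\ln(2+\omega)}{\gamma^2\eta t}.
\end{equation}
\end{enumerate}
\end{theorem}

Since $\Lambda\le\ln(e+K)+|\ln\tau|$, the first part implies \eqref{eq:source} up to a constant, with $\ln^2K$ in place of $K-1$.

The second term in \eqref{eq:main} accounts for the dependence between batches. It is $\mathcal O(M^2)$ if $\eta\le b$, and it never exceeds $M^2\Lambda\ln(2+\eta)/b$. Random reshuffling therefore satisfies
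\[
\min_{0\le k<t}\E[L(W_k)]\le C\,\frac{\Lambda^2+\eta^2}{\gamma^2\eta t}
\qquad\text{whenever }b\ge\min\{\eta,\Lambda\ln(2+\eta)\}.
\]
For smaller batches, including $b=1$, it is within a factor $\mathcal O(\Lambda\ln(2+\eta))$ of this bound. The horizon may be a fraction of a pass or any number of passes.

The best iterate need not be searched for. If $M^2\ge\tau\ln K$, then $W_0$ already satisfies \eqref{eq:main}. Otherwise the proof bounds the mean of $\E[L(W_k)]$ over
\begin{equation}\label{eq:T}
\T=\{0\le k<t:\ b\,(k\bmod N)\le n/2\}.
\end{equation}
By convexity, the average of these iterates satisfies the same bound.

\subsection{Decoupling in Stochastic Optimization}

For any order of the data, the comparator argument of \citep{wu} controls the sum of the batch losses $L_{\B_k}(W_k)$. Under reshuffling, the batch loss is an unbiased estimate of $L_J(W_k)$, where $J$ is the set of unused examples. The next theorem passes from $L_J$ to $L$. It uses neither separability nor any stability of the algorithm.

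\begin{theorem}[Decoupling]\label{thm:dec}
Suppose that $\|x_i\|\le1$ for all $i$. Fix $V,V'\in\R^{d\times K}$, $H\ge1$ and $1\le s\le e^H$. Let $J$ be a uniformly random subset of $[n]$ of a given size $|J|\ge n/2$. Let
\[
W=V+\sum_{i}\sum_{j\ne y_i}a_{ij}v_{ij},
\]
where the coefficients $a_{ij}\in[0,e^H]$ are random and may depend on $J$ in any way. Then
\[
\E[L(W)]\le40\,\E[L_J(W)]+20Ke^{-H}+\frac{700H(1+\ln s)}{n}\,\E\|a\|_1+\frac{450}{ns}\,\E\|W-V'\|^2 .
\]
\end{theorem}

The bound is \emph{linear} in $\|a\|_1$. This matters because the whole trajectory of SGD has coefficient mass $\mathcal O(M/\gamma^2)$, however many passes are made. A quadratic bound would cost another factor $1/\gamma^2$.

To prove the theorem, we count the examples with loss at least $u$, separately for each threshold $u>0$. For thresholds up to $sH$, we describe $W$ by a sparse random rounding of $a$ followed by a Gaussian correction. For larger thresholds we use only the distance to $V'$. In the application, $V'$ is the iterate one period earlier. The last term is then controlled by the loss in the previous period, and it can be absorbed when $s$ is a large multiple of $\omega$.

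\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $0<\gamma\le1/4$, $\eta>0$ and $b,t\ge1$ satisfy $M^2\le\tau$. There is a dataset satisfying Assumption~\ref{as}, with $n$ a multiple of $b$, on which each of the three sampling schemes has
\[
\min_{0\le k<t}\E[L(W_k)]\ge c\,\frac{\Lambda^2+\eta^2\max\{\gamma^2,b^{-2}\}}{\gamma^2\eta t}.
\]
\end{theorem}

In this range, the worst-case rate with independent batches is $\Theta(M^2/\tau)$ if $b=\mathcal O(1)$, if $\gamma=\Omega(1)$, or if $\eta=\mathcal O(\Lambda)$. The same is true for random reshuffling whenever the second term of \eqref{eq:main} is $\mathcal O(M^2)$. The datasets grow with $t$, so the theorem is consistent with the late-time acceleration in \citep{sequel}.

The two bounds also show a benefit of large stepsizes that needs no $n$-dependent burn-in. Put $\Lambda_0=\ln(e+K\gamma^2t)$ and suppose that $\gamma^2t\ge(\Lambda_0+1)^2$. The stepsize $\eta=1$ has worst-case loss $\Omega(\Lambda_0^2/(\gamma^2t))$. The stepsize $\eta=\Lambda_0$ achieves $\mathcal O(\Lambda_0/(\gamma^2t))$, both with independent batches and under reshuffling with $b\ge\Lambda_0$.

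\section{Edge of Stability under a Single Shuffle}

The proof of Theorem~\ref{thm:main} uses that each permutation is independent of the iterate at which its pass begins. This cannot be dispensed with.

\begin{theorem}\label{thm:so}
Let $K=2$, $b=1$, $0<\gamma\le1/15$, $\eta\ge10\ln(40/\gamma^4)$ and $t\ge\gamma^{-4}$. There is a dataset satisfying Assumption~\ref{as} on which \eqref{SGD} with a single shuffle has
\[
\min_{0\le k<t}\E[L(W_k)]\ge c\min\Big\{1,\ \frac{\eta}{\gamma^4\ln^2(1/\gamma)\,t}\Big\}.
\]
\end{theorem}

For example, take $\eta=10\ln(40/\gamma^4)$ and $t=\lceil\gamma^{-4}\rceil$. With a single shuffle, the expected loss is $\Omega(1/\ln(1/\gamma))$ at every step. On the same data, random reshuffling reaches $\gamma^2\operatorname{polylog}(1/\gamma)$. In the construction, the oscillations lock onto the fixed order. Many examples are classified correctly whenever they are visited, and are misclassified for a constant fraction of the remaining time.

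\section{Conclusion}

We showed that the large-stepsize guarantee for SGD on the cross-entropy loss holds with a logarithmic dependence on the number of classes. It survives random reshuffling and fails under a single shuffle. Three questions remain open. We do not know whether the extra logarithms in \eqref{eq:main} are needed for small batches. The $\eta^2$ terms of our upper and lower bounds do not match when $b$ is large and $\gamma$ is small. Finally, our results concern linear classifiers: Theorem~\ref{thm:dec} uses a fixed set of update directions, which the two-layer networks of \citep{emtv} do not have.

\appendix
\section*{Supplemental Material}

\section{Additional Related Work}

\paragraph{Large stepsizes on separable data.}
The duration of the oscillatory phase of full-batch gradient descent has recently been sharpened in \citep{crawshaw,gong,wen}, and the multiclass case is studied in \citep{musat}. These results do not address the sampling of batches. Lemma~\ref{lem:path} below is the split-comparator argument of \citep{wu}, in the multiclass form of \citep{emtv}, applied pathwise.

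\paragraph{Sampling without replacement.}
Nacson et al.\ \citep{nacson} prove convergence on separable data for arbitrary orders, with a stepsize that shrinks with the number of batches per pass. For general nonsmooth convex losses, sampling without replacement can be polynomially slower than independent sampling \citep{koren}. The cross-entropy loss is nearly nonsmooth at the scale of a large step, so some structure beyond convexity has to be used. Differences between reshuffling and a single shuffle were studied for strongly convex problems in \citep{safran}.

\paragraph{Origins of the technique.}
The idea of comparing used and unused examples through transductive learning bounds is due to Shamir \citep{shamir}. Gaussian posteriors come from PAC-Bayes margin bounds \citep{langford,mcallester}, and Lemma~\ref{lem:pb} is a standard transductive PAC-Bayes inequality in the spirit of \citep{derbeko,catoni}. The sparse rounding is Maurey's method \citep{pisier}. Following it by a Hilbert-space correction is the PAC-Bayes analogue of multiplying entropy numbers along a factorization $\ell_1\to\ell_2\to\ell_\infty$ \citep{carl,wss}. What we add is the choice of noise and rounding at each loss threshold, which handles the unbounded multiclass loss without a factor $\ln n$, and the absorption argument across passes.

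\section{Proofs for the Convergence Guarantees}

\subsection{Notation}
Let $p_{ij}(W)$ be the softmax probability of class $j$ on example $i$, so that $\nabla\ell_i=-\sum_{j\ne y_i}p_{ij}v_{ij}$. Put
\[
\widehat L_k=L_{\B_k}(W_k),\qquad G_k=\frac1b\sum_{i\in\B_k}\sum_{j\ne y_i}p_{ij}(W_k)\in[0,1].
\]
Since $\|v_{ij}\|^2\le2$, Assumption~\ref{as} gives
\begin{equation}\label{eq:grad}
\|g_k\|^2\le2G_k,\qquad \ip{g_k}{W_*}\le-\gamma G_k .
\end{equation}
We write $\mathcal F_k$ for the $\sigma$-field generated by $\B_0,\dots,\B_{k-1}$, and $Z$ for a $d\times K$ matrix of independent standard Gaussians. Given $H\ge1$ and $u>0$, define
\[
\bar u=\max\{1,u\},\qquad
\sigma_u^2=\begin{cases}\bar u/4,&u\le H,\\[2pt] \dfrac{u^2}{16(H+2\ln u)},&u>H.\end{cases}
\]

\subsection{Preparatory Lemmas}

\begin{lemma}[Pathwise bounds]\label{lem:path}
Under Assumption~\ref{as}, every sequence of batches satisfies
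\[
\sum_{k<t}\widehat L_k\le\frac{M^2+2}{2\eta\gamma^2},\qquad
\eta\sum_{k<t}G_k\le\frac{3M}{\gamma^2},\qquad
\max_{k\le t}\|W_k\|\le\frac{3M}{\gamma}.
\]
Moreover, for $k'\le k$,
\begin{equation}\label{eq:disp}
\|W_k-W_{k'}\|^2\le2\eta\sum_{r=k'}^{k-1}\big(L_{\B_r}(W_{k'})+\eta G_r\big).
\end{equation}
\end{lemma}
\begin{proof}
For $\delta\ge0$ let $U_1=\Lambda W_*/\gamma$ and $U=U_1+(\eta+\delta)W_*/\gamma$. Every example has $\ell_i(U_1)\le Ke^{-\Lambda}\le1/\tau$. By convexity and \eqref{eq:grad},
\begin{align*}
\|W_{r+1}-U\|^2-\|W_r-U\|^2
&=2\eta\ip{g_r}{U_1-W_r}+\frac{2\eta(\eta+\delta)}{\gamma}\ip{g_r}{W_*}+\eta^2\|g_r\|^2\\
&\le2\eta(1/\tau-\widehat L_r)-2\eta\delta G_r .
\end{align*}
Summing over $r<k$, where $k\le t$, gives
\[
\|W_k-U\|^2+2\eta\sum_{r<k}\widehat L_r+2\eta\delta\sum_{r<k}G_r\le\frac{(M+\delta)^2+2}{\gamma^2}.
\]
Recall that $M\ge1$. The choice $\delta=0$ yields the first and third bounds, and $\delta=M$ yields the second. For \eqref{eq:disp}, expand $\|W_{r+1}-W_{k'}\|^2$ in the same way, and use \eqref{eq:grad} together with $\ip{g_r}{W_{k'}-W_r}\le L_{\B_r}(W_{k'})$.
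\end{proof}

\begin{lemma}[Gaussian smoothing]\label{lem:smooth}
Let $\pi_i(W,u)=\Pr(\ell_i(W+\sigma_uZ)\ge u)$. For every $W$ and $i$,
\[
\tfrac12\ell_i(W)\le\int_0^\infty\pi_i(W,u)\,du\le10\,\ell_i(W)+Ke^{-H}.
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_i(W)$. Convexity gives $\ell_i(W+\sigma_uZ)\ge\ell+\sigma_u\ip{\nabla\ell_i(W)}{Z}$. Hence $\pi_i(W,u)\ge1/2$ for $u\le\ell$, which proves the lower bound.

The variables $\xi_j=-\ip{v_{ij}}{Z}$ are centered Gaussians of variance at most $2$. We have
\[
\ell_i(W+\sigma_uZ)=\ln(1+S_u),\qquad S_u=\sum_{j\ne y_i}e^{-\ip{v_{ij}}{W}+\sigma_u\xi_j},\qquad \E S_u\le e^{\sigma_u^2}(e^\ell-1).
\]
We split the integral into four ranges, some of which may be empty.
\begin{itemize}[leftmargin=*]
\item On $(0,1]$ the noise level is constant. By Jensen's inequality, the contribution is at most $\E\ln(1+S_1)\le\ln(1+e^{1/4}(e^\ell-1))\le e^{1/4}\ell$.
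\item The range $1<u<2\ell$ contributes at most $2\ell$.
\item If $1<u\le H$ and $u\ge2\ell$, then $e^\ell-1\le\ell e^{u/2}$ and $e^u-1\ge e^u/2$. Markov's inequality for $S_u$ gives $\pi_i(W,u)\le2\ell e^{-u/4}$. The contribution is at most $8e^{-1/4}\ell$.
\item If $u>H$ and $u\ge2\ell$, we use $\ln(1+S_u)\le\ell+\sigma_u\max_j(\xi_j)_+$. A union bound gives $\pi_i(W,u)\le K\exp(-u^2/(16\sigma_u^2))=Ke^{-H}/u^2$. The contribution is at most $Ke^{-H}$.
\end{itemize}
Finally, $e^{1/4}+2+8e^{-1/4}<10$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:pb}
Let $J$ be as in Theorem~\ref{thm:dec}. Fix $u>0$, and let $f_I(X)$ be the fraction of $i\in I$ with $\ell_i(X)\ge u$. Let $P$ be a fixed distribution on $\R^{d\times K}$, and let $Q$ be a random one that may depend on $J$. Then
\[
\E\,\E_{X\sim Q}f_{[n]}(X)\le2\,\E\,\E_{X\sim Q}f_J(X)+\frac4n\,\E\,\KL(Q\|P).
\]
\end{lemma}
\begin{proof}
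Hoeffding's comparison theorem \citep[Theorem 4]{hoeffding} states that a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. So for fixed $X$,
\[
\E e^{-|J|f_J(X)}\le\big(1-(1-e^{-1})f_{[n]}(X)\big)^{|J|}\le e^{-|J|f_{[n]}(X)/2}.
\]
Thus $\Phi=|J|(f_{[n]}/2-f_J)$ satisfies $\E\,\E_Pe^{\Phi}\le1$. The Donsker--Varadhan inequality reads $\E_Q\Phi\le\KL(Q\|P)+\ln\E_Pe^\Phi$. By Jensen's inequality, the last term has nonpositive expectation. Take expectations and divide by $|J|/2\ge n/4$.
\end{proof}

\begin{lemma}[Priors]\label{lem:prior}
Fix $V,V',H,s$ as in Theorem~\ref{thm:dec}. There are distributions $(P_u)_{u>0}$, depending only on these and on the data, with the following property. If $W=V+\sum a_{ij}v_{ij}$ with all $a_{ij}\in[0,e^H]$, and $Q_u$ is the law of $W+\sigma_uZ$, then
\[
\int_0^\infty\KL(Q_u\|P_u)\,du\le(20+86\ln s)H\|a\|_1+2nKe^{-H}+\frac{56}{s}\|W-V'\|^2 .
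\]
\end{lemma}
\begin{proof}
We use repeatedly that $\ln(sH)\le2H$.

\textbf{Thresholds $u\le sH$.} Put $\mu=e^{-H}/\bar u^2$. Let $\rho=\sqrt{H\bar u}$ if $u\le H$ and $\rho=u$ otherwise, so that $\rho\ge1$. Let $P_u$ be the law of
\[
X=V+\rho\sum Y_{ij}v_{ij}+\sigma_uZ,
\]
where the $Y_{ij}$ are independent Poisson variables of mean $\mu$, independent of $Z$.

We compare this joint law of $(Y,X)$ with a second one. In the second law, the $Y_{ij}$ are independent Poisson variables of means $\lambda_{ij}=a_{ij}/\rho$, and $X\sim Q_u$ is independent of $Y$. Data processing and the chain rule give
\[
\KL(Q_u\|P_u)\le\sum\Big(\lambda_{ij}\ln\frac{\lambda_{ij}}\mu-\lambda_{ij}+\mu\Big)
+\frac{1}{2\sigma_u^2}\,\E\Big\|\sum(\rho Y_{ij}-a_{ij})v_{ij}\Big\|^2,
\]
where the expectation is under the second law. Under that law the variables $\rho Y_{ij}-a_{ij}$ are independent and centered, with variances $\rho a_{ij}$. The expectation is therefore at most $2\rho\|a\|_1$. Also, $\ln(\lambda_{ij}/\mu)\le2H+2\ln\bar u\le6H$. Hence
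\[
\KL(Q_u\|P_u)\le\Big(\frac{6H}{\rho}+\frac{\rho}{\sigma_u^2}\Big)\|a\|_1+\frac{nKe^{-H}}{\bar u^2}.
\]
On $(0,H]$ the bracket equals $10\sqrt{H/\bar u}$, and its integral is at most $20H$. On $(H,sH]$ it is at most $86H/u$, whose integral is $86H\ln s$. Lastly, $\int_0^\infty\bar u^{-2}du=2$.

\textbf{Thresholds $u>sH$.} Let $P_u$ be the law of $V'+\sigma_uZ$. Then $\KL(Q_u\|P_u)=\|W-V'\|^2/(2\sigma_u^2)$, and
\[
\int_{sH}^\infty\frac{du}{2\sigma_u^2}=\frac{8\,(H+2\ln(sH)+2)}{sH}\le\frac{56}{s}.\qedhere
\]
\end{proof}

\subsection{Decoupling Bound}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Apply Lemma~\ref{lem:pb} at each threshold $u$, with the distributions $P_u,Q_u$ of Lemma~\ref{lem:prior}. This is allowed because $P_u$ depends on neither $J$ nor $a$. The quantity $\E_{Q_u}f_I$ is the average of $\pi_i(W,u)$ over $i\in I$. Integrating over $u$ and using Lemma~\ref{lem:smooth} on both sides, we get
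\[
\tfrac12\E[L(W)]\le20\,\E[L_J(W)]+2Ke^{-H}+\frac4n\,\E\int_0^\infty\KL(Q_u\|P_u)\,du .
\]
Multiply by $2$ and insert the bound of Lemma~\ref{lem:prior}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With independent batches, $\E\widehat L_k=\E[L(W_k)]$. The first part is then the first bound of Lemma~\ref{lem:path}.

Now consider reshuffling. If $M^2\ge\tau\ln K$, then $L(W_0)=\ln K\le M^2/\tau$ and we are done. Otherwise $\eta^2\le\tau\ln K\le e^\Lambda$, so $\omega\le\eta\le e^\Lambda$. Set
\[
H=\Lambda+9\le10\Lambda,\qquad s=\max\{1,3600\,\omega\}\le e^H .
\]
The set $\T$ in \eqref{eq:T} contains every $k<t$ with $k\bmod N\le N/2$, so $|\T|\ge t/2$. Write
\[
\bar L_k=\E[L(W_k)],\qquad k^-=\max\{k-N,0\},\qquad R_k=\eta\sum_{r=k^-}^{k-1}G_r .
\]
Each $G_r$ appears in at most $N$ of these sums. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:R}
\sum_{k<t}R_k\le3NM/\gamma^2 .
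\end{equation}

\textbf{One iterate.} Fix $k\in\T$, and let $k_0=N\lfloor k/N\rfloor\ge k^-$ be the start of its period. Condition on $\mathcal F_{k_0}$, which fixes $V=W_{k_0}$ and $V'=W_{k^-}$. The set $J$ of indices not used in steps $k_0,\dots,k-1$ is uniform, of size $n-b(k-k_0)\ge n/2$. Each index is used at most once in these steps. Hence $W_k=V+\sum a_{ij}v_{ij}$, with $0\le a_{ij}\le\eta/b\le e^H$ and $\|a\|_1\le R_k$.

Given $\mathcal F_k$, the batch $\B_k$ is a uniform subset of $J$, so $\E[L_J(W_k)]=\E\widehat L_k$. Apply Theorem~\ref{thm:dec} conditionally, take expectations, and use $Ke^{-H}\le1/\tau$:
\begin{equation}\label{eq:one}
\bar L_k\le40\,\E\widehat L_k+\frac{20}\tau+\frac{700H(1+\ln s)}n\,\E R_k+\frac{450}{ns}\,\E\|W_k-W_{k^-}\|^2 .
\end{equation}

\textbf{Displacement over one period.} If $k<N$, then $\|W_k-W_{k^-}\|^2=\|W_k\|^2\le9M^2/\gamma^2$.

If $k\ge N$, then $k^-=k-N$ also lies in $\T$. Condition on $\mathcal F_{k^-}$. For $k^-\le r<k_0$, the batch $\B_r$ is a uniform subset of the indices unused at time $k^-$, of which there are at least $n/2$. For $k_0\le r<k$, it is a uniform subset of $[n]$. Losses are nonnegative, so $\E[L_{\B_r}(W_{k^-})]\le2\bar L_{k^-}$ in both cases. By \eqref{eq:disp},
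\[
\E\|W_k-W_{k^-}\|^2\le4\eta N\bar L_{k-N}+2\eta\,\E R_k .
\]

\textbf{Absorption.} Let $S=\sum_{k\in\T}\bar L_k$, which is finite. Sum \eqref{eq:one} over $\T$, and use Lemma~\ref{lem:path}, \eqref{eq:R} and $N/n=\omega/\eta$:
\[
S\le\frac{20M^2+60+2100\,\omega HM(1+\ln s)}{\eta\gamma^2}
+\frac{450\,\omega}{\eta s}\Big(\frac{9M^2}{\gamma^2}+4\eta S+\frac{6\eta M}{\gamma^2}\Big).
\]
Since $450\,\omega/s\le1/8$ and $\eta\le M$, the last term is at most $S/2+2M^2/(\eta\gamma^2)$. Also, $1+\ln s\le15\ln(2+\omega)$. Therefore
\[
S\le C\,\frac{M^2+\omega\Lambda M\ln(2+\omega)}{\eta\gamma^2}.
\]
Dividing by $|\T|\ge t/2$ proves \eqref{eq:main}.
\end{proof}

\section{Proofs for the Lower Bounds}

\subsection{Notation}
All examples below have label $1$. By symmetry, columns $2,\dots,K$ of $W_k$ stay equal. Let $\theta_k$ be the first column minus the second, and call $\ip{\theta_k}{x}$ the \emph{score} of an input $x$. An input with score $m$ has loss $\varphi(m)=\ln(1+(K-1)e^{-m})$. This function is convex and decreasing, and $\varphi(m)\ge-m$. The dynamics are
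\[
\theta_{k+1}=\theta_k+\frac{\hat\eta}{b}\sum_{i\in\B_k}q(\ip{\theta_k}{x_i})\,x_i,\qquad
q(m)=\frac{K-1}{e^m+K-1},\qquad\hat\eta=\frac{\eta K}{K-1}.
\]
Note that $\hat\eta\le2\eta$ and $\hat\eta\,q(0)=\eta$. If a unit vector $w$ has $\ip w{x_i}\ge\gamma$ for all $i$, then Assumption~\ref{as} holds with $W_*=we_1^\top$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We give one dataset for each of the three terms, and choose the one with the largest bound. Rational frequencies and the condition $b\mid n$ are realized by repeating examples. We use only that each entry of each batch is marginally uniform on $[n]$, which is true for all three schemes.

\textbf{(a) The term $\Lambda^2/\tau$.} Take $x=\sqrt2\gamma e_1$ and $x'=\sqrt2\gamma(-e_1+2e_2)$, with frequencies $1-p$ and $p$. Here $p\in[\Lambda/(128\tau),\Lambda/(64\tau)]$ is rational, and $p\le1/64$. Both inputs have norm at most $1$, and margin $\gamma$ along $(e_1+e_2)/\sqrt2$.

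Let $m,m'$ be their expected scores at a time $k<t$. Only $x'$ moves the second coordinate, so $m+m'\le16\tau p\le\Lambda/4$. By Jensen's inequality,
\[
\E[L(W_k)]\ge(1-p)\varphi(m)+p\,\varphi(m').
\]
Put $\varepsilon=\Lambda^2/\tau\le1$. If $m\le\ln((K-1)/\varepsilon)$, the first term is at least $\frac12\ln(1+\varepsilon)\ge\varepsilon/4$. Otherwise,
\[
\varphi(m')\ge\ln\Big(1+\frac{(K-1)\tau e^{-\Lambda/4}}{\Lambda^2}\Big)\ge\ln\Big(1+\frac{e^{\Lambda/4}}{15}\Big)\ge\frac{\Lambda}{60}.
\]
The second step uses $\Lambda^2\le3e^{\Lambda/2}$ and $e^\Lambda\le5(K-1)\tau$, which holds because $\tau\ge1$. The third uses concavity of the logarithm. In this case $p\,\varphi(m')\ge\varepsilon/7680$.

\textbf{(b) The term $\eta^2\gamma^2/\tau=\eta/t$.} Take the pair
\begin{equation}\label{eq:pair}
x=e_1,\qquad x'=(-e_1+2e_2)/\sqrt5,
\end{equation}
where $x'$ has frequency $p=1/(10t)$. The margin is at least $1/\sqrt{10}\ge\gamma$. At $k=0$ the loss is $\ln K$, which suffices because $\eta^2\le\tau$. After one step, the expected score of $x'$ is at most $-\eta/\sqrt5+2\eta p$. Each later step adds at most $2\eta p$, since $\ip x{x'}<0$. For $1\le k<t$ this expected score is therefore at most $-\eta/5$, and $\E[L(W_k)]\ge\eta/(50t)$.

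\textbf{(c) The term $\eta^2/(b^2\tau)$.} If $\eta<1$, this follows from (a). Otherwise $\eta^2\le\tau$ gives $t\ge\gamma^{-2}$. Let $D=\lfloor1/(10\gamma^2)\rfloor\ge1/(20\gamma^2)$, and take $D$ copies $(x_r,x'_r)$ of \eqref{eq:pair} in orthogonal planes. The margin is at least $1/\sqrt{10D}\ge\gamma$. Give $x_r$ frequency $(1-p)/D$ and $x_r'$ frequency $p/D$, where $p=D/(2bt)\le1/2$.

Fix $k<t$ and $r$. With probability at least $1/2$, the input $x'_r$ has not been drawn before time $k$. On this event there are two cases. If $x_r$ has not been drawn either, its loss is $\ln K$. If it has, its score is at least $\eta/b$, and $x'_r$ has loss at least $\eta/(\sqrt5\,b)$. Summing over $r$ gives
\[
\E[L(W_k)]\ge\frac12\min\Big\{\frac{\ln2}2,\ \frac{p\eta}{\sqrt5\,b}\Big\}\ge\frac{c\,\eta^2}{b^2\tau}.\qedhere
\]
\end{proof}

\subsection{Proofs for the Single Shuffle}

Here $K=2$ and $b=1$, so $\hat\eta=2\eta$ and $q(m)=1/(1+e^m)$. For an even integer $\lambda\ge4$, a \emph{block of size $\lambda$} consists of the $\lambda+1$ inputs
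\[
x^-=\frac1{\sqrt5}\Big(-e_0+\frac{e_{\lambda+1}}{2\sqrt\lambda}\Big),\qquad
x_i^+=\frac{e_0+2e_i}{\sqrt5}\quad(1\le i\le\lambda).
\]
Each appears once in the dataset, and all other inputs are orthogonal to $e_0,\dots,e_{\lambda+1}$. A \emph{visit} is a step that uses an input of the block.

\begin{lemma}\label{lem:block}
Let $\eta\ge10\ln(40\lambda^2)$, and use one fixed permutation in all passes. Suppose that $h=\lfloor k/n\rfloor<\lambda/2$, and that one of the last $\max\{h,1\}$ visits before time $k$ was to $x^-$. Then the losses of the block at $W_k$ sum to at least $\lambda\eta/20$.
\end{lemma}
\begin{proof}
Let $A$ and $A_i$ be the sums of the coefficients $q$ applied so far to $x^-$ and $x_i^+$. Put $\zeta=\sum_iA_i-A$ and $\kappa=2\eta/5$. The scores of $x^-$ and $x_i^+$ are
\[
\kappa\big(-\zeta+A/(4\lambda)\big)\qquad\text{and}\qquad\kappa(\zeta+4A_i).
\]
During the first $\lambda/2$ passes, $0\le A/(4\lambda)\le1/8$.

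\textbf{Ideal dynamics.} The first visit has coefficient exactly $1/2$. In the ideal dynamics, each later coefficient is $1$ if the score is negative and $0$ otherwise. Call $x_i^+$ \emph{spent} if $A_i>0$, in which case $A_i\ge1/2$. By induction, the following hold after the first visit.
\begin{itemize}[leftmargin=*]
\item We have $\zeta=\pm1/2$, and all scores have absolute value at least $3\kappa/8$.
\item After any visit to $x^-$, we have $\zeta=-1/2$.
\item A visit to an unspent $x^+_i$ while $\zeta=-1/2$ spends it and sets $\zeta=1/2$. Every other visit to an $x_i^+$ changes nothing.
\end{itemize}

Number the $x_i^+$ in the cyclic order in which they follow $x^-$. We claim that $x_1^+,\dots,x_{r-1}^+$ are spent by the time of the $r$th visit to $x^-$. This is trivial for $r=1$. If it holds for $r$, then $\zeta$ stays at $-1/2$ from that visit until $x_r^+$ is reached. So $x_r^+$ is spent before the next visit to $x^-$, which proves the claim.

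Let $r$ be the number of visits to $x^-$ before time $k$, so that $\max\{h,1\}\le r\le h+1$. By hypothesis, at most $r-1$ visits followed the last of them. By the claim, these were all to spent inputs, so $\zeta=-1/2$ at time $k$. Each spent input was spent either at the first visit to the block or between two consecutive visits to $x^-$, with at most one in each such interval. Hence at most $r\le\lambda/2$ inputs are spent, and at least $\lambda/2$ inputs have score $-\kappa/2$.

\textbf{True dynamics.} There are at most $\lambda^2$ visits in the first $\lambda/2$ passes. Suppose that each coefficient so far is within $e^{-\kappa/4}$ of its ideal value. Then each score is within $5\kappa\lambda^2e^{-\kappa/4}\le\kappa/8$ of its ideal value. It therefore has the same sign, and absolute value at least $\kappa/4$. So the next coefficient is also within $e^{-\kappa/4}$ of its ideal value. By induction, at least $\lambda/2$ inputs have true score at most $-\kappa/4$ at time $k$. Their losses sum to at least $\lambda\kappa/8=\lambda\eta/20$.
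\end{proof}

\subsection{Proof of Theorem~\ref{thm:so}}
\begin{proof}
Let $D$ be the largest power of two with $25D\log_2D\le\gamma^{-2}$. Then $D\ge4$ and $D\ge c/(\gamma^2\ln(1/\gamma))$. The dataset has the following parts, placed in mutually orthogonal subspaces.
\begin{itemize}[leftmargin=*]
\item For each $\lambda\in\{4,8,16,\dots,D\}$, there are $D/\lambda$ blocks of size $\lambda$.
\item There are $D$ copies $(x_r,x_r')$ of \eqref{eq:pair}. Each $x'_r$ appears once, and each $x_r$ appears $\nu=\lceil2t/D^2\rceil$ times.
\end{itemize}
The assumption on $\eta$ makes Lemma~\ref{lem:block} applicable to every block.

\textbf{Margin and size.} Consider the vector equal to $2\sqrt\lambda\,e_{\lambda+1}+\frac12\sum_{i=1}^\lambda e_i$ in each block and to $e_1+e_2$ in each pair. Its inner product with every input is at least $1/\sqrt5$, and its squared norm is at most $5D\log_2D$. So Assumption~\ref{as} holds.

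Since $t\ge\gamma^{-4}\ge D^2\log_2D$, the examples other than the copies of the $x_r$ number at most $2D\log_2D\le D\nu$. These copies therefore make up at least half of the data, and
\[
2t/D\le n\le8t/D .
\]
Fix $k<t$, and let $h=\lfloor k/n\rfloor<D/2$.

\textbf{Times $k<n/2$.} Each $x'_r$ is still unused with probability at least $1/2$. The two cases in part (c) of the previous proof give
\[
\E[L(W_k)]\ge\frac12\min\Big\{\frac{\ln2}{2},\ \frac{D\eta}{\sqrt5\,n}\Big\}.
\]

\textbf{Times $k\ge n/2$.} If $h=0$, take $\lambda=4$. A block of this size has been visited with probability at least $1/2$. Given that it has, its last visit was to $x^-$ with probability $1/5$, by symmetry.

If $h\ge1$, take the block size with $\lambda/4\le h<\lambda/2$. The last $h$ visits to such a block are to distinct inputs. By symmetry, they include $x^-$ with probability $h/(\lambda+1)\ge1/5$.

In both cases, Lemma~\ref{lem:block} gives
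\[
\E[L(W_k)]\ge\frac1n\cdot\frac D\lambda\cdot\frac1{10}\cdot\frac{\lambda\eta}{20}=\frac{D\eta}{200\,n}.
\]
The theorem follows from $D/n\ge D^2/(8t)\ge c/(\gamma^4\ln^2(1/\gamma)\,t)$.
\end{proof}

\end{document}
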